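# Elicitability of systemic risk contributions under heavy tails

Claude

*Autonomous unpublished manuscript*

**Summary.** Expectiles are coherent and elicitable, which has motivated expectile-based measures of systemic risk. We ask which contributions of a firm to the risk of a system can be elicited by a real-valued scoring function. The forecaster may also report the complete distributions of the system and of finitely many portfolios, together with finitely many further numbers that vary continuously under mixing. The score need not be smooth, but it must be valid on a specified class of perturbations of a heavy-tailed factor model.

We prove two main results in this setting. First, apart from the mean, no law-invariant coherent risk measure that is finite on $L^p$ has an elicitable allocation which depends only on the joint law of firm and system, adds up over three firms, and never exceeds stand-alone risk. Second, a weighted average of the firm's loss, with weights that depend on the system's law continuously and in a location-scale invariant way, is elicitable if and only if the weights are polynomials of bounded degree. For a tail index of at least $1/3$, this leaves only combinations of the mean and the market beta.

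*Keywords:* Backtesting; Capital allocation; Coherence; Elicitability; Expectiles; Heavy tails; Marginal expected shortfall.

## 1 Introduction

The expectile of level $\tau\in(0,1)$ of an integrable loss $Y$ was defined by Newey and Powell (1987) as
$$\xi_\tau(Y)=\arg\min_{\theta\in\mathbb R}\mathbb E\{\eta_\tau(Y-\theta)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbb 1(y\le0)|\,y^2.\tag{1}$$
A functional that minimizes an expected score in this way is called elicitable, and its forecasts can be compared through their realized scores. Expectiles with $\tau\ge1/2$ are coherent (Bellini et al., 2014), and no other law-invariant coherent risk measure is elicitable (Ziegel, 2016; Bellini and Bignozzi, 2015). Expected Shortfall (ES) is not elicitable (Gneiting, 2011), but it becomes so when Value at Risk (VaR) is reported with it (Fissler and Ziegel, 2016).

A supervisor also needs to know how much of the risk of a system is due to each firm. Let $X$ be the loss of a firm and $Y$ that of the market. The standard measure is the marginal expected shortfall (MES), which is the mean of $X$ given that $Y$ exceeds a high quantile (Acharya et al., 2017; Cai et al., 2015). Motivated in part by coherence and elicitability, Daouia, Girard and Stupfler (2018) introduced
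$$\mathrm{XMES}(\tau)=\mathbb E\{X\mid Y>\xi_\tau(Y)\}$$
and developed its estimation under heavy tails. Their work leads to the question studied here: can the two properties that single out expectiles be kept when risk is attributed to firms, through XMES or through any other construction?

The closest earlier result is due to Fissler and Hoga (2024). They showed, under regularity conditions, that MES, CoVaR (Adrian and Brunnermeier, 2016) and CoES are not elicitable even jointly with the VaR of the market. They proposed lexicographically ordered scores instead, which Koike, Chen and Lin (2024) applied to ES contributions. This leaves room for other risk measures and other auxiliary forecasts.

The number of forecasts needed to elicit a functional has been studied by Lambert, Pennock and Shoham (2008) and Frongillo and Kash (2021). Recently, Jia (2026) proved that the $n$th central moment needs exactly $n$ forecasts when scores and reports are smooth. Our framework is more permissive. Complete distributions of the market and of finitely many portfolios may be reported at no cost, and the score only has to be integrable.

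This paper makes three contributions. The negative results apply to every class of distributions containing the model of Section 2.2, with auxiliary forecasts as in Section 2.3.

First, we classify the contributions of the form $\mathbb E\{Xw(Y)\}$, where the weight $w$ depends on the law of $Y$. Locally, and away from a nowhere dense set of market laws, the number of extra forecasts needed equals an explicit rank of the family of weights. For continuous location-scale invariant rules, the elicitable contributions are exactly the combinations of finitely many co-moments $\mathbb E(XY^j)$.

Second, we prove an analogue of Ziegel's theorem for capital allocation. Under two standard allocation axioms, the only law-invariant coherent risk measure on $L^p$ with elicitable contributions is the mean.

Third, we treat measures that condition on a crisis event, including nonlinear ones. XMES, MES, CoVaR, CoES and the conditional expectile all fail to be elicitable in our sense, for any location-equivariant crisis threshold.

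Section 2 gives the definitions. Section 3 contains the classification, Section 4 deals with coherent allocation, and Section 5 returns to the marginal expected shortfall. Section 6 discusses the consequences for backtesting. All proofs are in the supplementary material at the end.

## 2 Basic properties

### 2.1 Risk measures

Positive values represent losses. A map $\rho:L^p\to\mathbb R$, $1\le p<\infty$, on an atomless probability space is *coherent* if it is monotone, subadditive and positively homogeneous, and $\rho(Y+b)=\rho(Y)+b$. A *risk contribution* is a real-valued function of the joint law $P$ of $(X,Y)$. We write it as $K(P)$ or $K(X\mid Y)$.

### 2.2 Tail dependence model

Fix $\gamma\in(0,1)$ and $\beta>0$. Let $g$ be the Student density with $1/\gamma$ degrees of freedom, let $\varphi$ be the standard normal density, and put
$$f_0(x,y)=g(y)\varphi(x-\beta y).$$
Let $\mathcal H$ be the set of strictly positive continuous functions $h$ on $[-\infty,\infty]$ with $\int gh=1$, equipped with the uniform distance. The model $\mathcal P$ consists of the laws $P_{h,u}$ with density
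$$f_0(x,y)\{h(y)+u(x,y)\},\qquad h\in\mathcal H,\quad \inf(h+u)>0.$$
Here $u$ is *admissible*: it is continuous, vanishes at infinity, and satisfies $\int u(x,y)f_0(x,y)\,dx=0$ for every $y$.

Under $P_{h,u}$ the market loss has density $gh$, so we call $h$ the *market law*. For $O\subset\mathcal H$, let $\mathcal P(O)$ be the submodel with $h\in O$. If $Y$ has a law in $\mathcal H$, then so does $aY+b$ for $a>0$, and this law is continuous in $(a,b)$.

In this model $X$ and $Y$ are tail dependent and have Pareto-type tails with index $\gamma$, as in the setting of Daouia et al. (2018). The values of $\gamma$ and $\beta$ may be known to whoever designs the score. Working in such a small model strengthens the negative results, since a score that is valid on a larger class is valid on $\mathcal P$.

### 2.3 Elicitability with auxiliary forecasts

**Definition 1.** Let $O\subset\mathcal H$ be open and nonempty, and let $k,m\ge0$. A contribution $K$ is *$(k,m)$-elicitable* on $\mathcal P(O)$ if there are distinct reals $c_1,\dots,c_m$, a report $r(P)=(A(P),B(P))$ and a real-valued score $S(r;x,y)$ with the following properties.

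- **(E1)** $A(P)$ takes values in an arbitrary set. It depends only on the $m+1$ univariate laws of $Y,\ X-c_1Y,\dots,X-c_mY$.
- **(E2)** $B(P)\in\mathbb R^k$. It is continuous in the weights of any finite mixture of laws that share a market law.
- **(E3)** For all $P,P'\in\mathcal P(O)$, the variable $S(r(P');X,Y)$ is $P$-integrable and
$$\mathbb E_PS(r(P);X,Y)\le\mathbb E_PS(r(P');X,Y).$$
The inequality is strict when $P$ and $P'$ have the same market law and $K(P)\ne K(P')$.

We call $K$ *finitely elicitable* if it is $(k,m)$-elicitable on $\mathcal P$ for some $k$ and $m$.

For example, with $c_1=0$ and $c_2=1$, the forecaster may report the distributions of the market, the firm and the rest of the system, followed by $k$ numbers describing their dependence.

Condition (E3) is weaker than strict consistency, because errors in the auxiliary forecasts need not be penalized. Some condition like (E2) is unavoidable, since otherwise the whole joint law could be encoded in the digits of one number.

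## 3 Elicitation of weighted contributions

### 3.1 A necessary condition

Say that $K$ *has influence functions* if, for each $P=P_{h,u}$, there is $I_P\in L^1(f_0)$ such that
$$\frac{d}{d\theta}K(P_{h,u+\theta v})\Big|_{\theta=0}=\iint I_P\,v\,f_0\qquad\text{for all admissible }v.$$
To the portfolios in (E1) we attach the differential operator
$$\mathcal D=\partial_x\prod_{l=1}^m(\partial_y+c_l\partial_x),$$
which acts on generalized functions on $\mathbb R^2$.

**Proposition 1.** *Assume that $K$ has influence functions and is $(k,m)$-elicitable on $\mathcal P(O)$. Then every nonempty open subset of $O$ contains a nonempty open set $O'$ with the following property. For any $h_0,\dots,h_k\in O'$, there are $P_0,\dots,P_k\in\mathcal P$ with these market laws such that $\mathcal DI_{P_0},\dots,\mathcal DI_{P_k}$ are linearly dependent.*

The reason is geometric. The minimal expected score is a concave function of $P$ (Savage, 1971), and it is affine in the directions that the score ignores. A concave function of two variables that is affine in the second must have a slope that does not depend on the first. We use this to show that the ignored directions can be kept fixed while the market law moves. A measure of systemic risk typically needs them to move with the market law.

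### 3.2 General weights

Following Furman and Zitikis (2008), a *weighted rule* is a contribution
$$K(P_{h,u})=\mathbb E\{Xw_h(Y)\},\qquad \mathbb Ew_h(Y)=1,\quad \mathbb E\{(1+|Y|)|w_h(Y)|\}<\infty.\tag{2}$$
Weights are identified when they agree almost everywhere. MES and XMES are weighted rules. So is the Euler contribution to an expectile (Emmer, Kratz and Tasche, 2015), whose weight is proportional to $|\tau-\mathbb 1\{y\le\xi_\tau(Y)\}|$.

Let $\operatorname{rank}_m(O)$ be the dimension of the span of $\{w_h:h\in O\}$ modulo polynomials of degree less than $m$.

**Theorem 1.** *Let $K$ be a weighted rule and let $O\subset\mathcal H$ be open and nonempty.*

*(i) If $K$ is $(k,m)$-elicitable on $\mathcal P(O)$, then every point of a dense open subset of $O$ has a neighbourhood $O'$ with $\operatorname{rank}_m(O')\le k$.*

*(ii) If $\operatorname{rank}_m(O)\le k$, then $K$ is $(k,m)$-elicitable on $\mathcal P(O)$. The score can be chosen strictly consistent for a report that determines $K$.*

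No regularity of the map $h\mapsto w_h$ is assumed.

### 3.3 Invariant weights and extreme levels

A weighted rule is *location-scale invariant* if the weight attached to the law of $aY+b$ is $w_h((\cdot-b)/a)$ for all $a>0$ and $b\in\mathbb R$. This means that the weight of a market scenario is unaffected by a change of currency or by adding cash to the system. The rule is *location invariant* if this holds for $a=1$. It is *continuous* if $h\mapsto\int\chi w_h$ is continuous for every $\chi\in C_c^\infty(\mathbb R)$. The three examples above are continuous and location-scale invariant.

**Theorem 2.** *Let $K$ be a continuous weighted rule.*

*(i) If $K$ is location-scale invariant, then it is $(k,m)$-elicitable on $\mathcal P$ if and only if every $w_h$ is a polynomial of degree less than $k+m$.*

*(ii) If $K$ is location invariant and finitely elicitable, and its weights are nonnegative and nondecreasing, then $K(X\mid Y)=\mathbb EX$.*

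In case (i), therefore,
$$K(X\mid Y)=\sum_{j<k+m}a_j(h)\,\mathbb E(XY^j),$$
where only the co-moments that exist may appear. Heavy tails leave few of them.

**Corollary 1.** *Let $K$ be a continuous, location-scale invariant and finitely elicitable weighted rule.*

*(i) If $\gamma\ge1/2$, then $K(X\mid Y)=\mathbb EX$. If $1/3\le\gamma<1/2$, then $K(X\mid Y)=\mathbb EX+a(h)\operatorname{Cov}(X,Y)$ for some function $a$.*

*(ii) For any $\gamma\in(0,1)$, if the weights are nonnegative, then the total allocated capital $\mathbb E\{Yw_h(Y)\}$ is at most a finite constant that depends only on the law of $Y$.*

Daouia et al. (2018) estimated a tail index of $0.35$ for daily US market losses. At that value, part (i) leaves only the mean and the ordinary beta. By part (ii), at a given market law no rule of this kind with nonnegative weights can allocate $\xi_\tau(Y)$ once $\tau$ is close enough to 1, however large $k$ and $m$ are.

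## 4 Coherent capital allocation

We now make no assumption of weighted form, invariance or continuity. Given $\rho:L^p\to\mathbb R$, let $K(X\mid Y)$ be a function of the joint law, defined for all $X,Y\in L^p$. We consider two requirements that are familiar from Denault (2001) and Kalkbrener (2005).

- **(A1)** *Full allocation among three firms:* $\sum_{i=1}^3K(X_i\mid Y)=\rho(Y)$ whenever $X_1+X_2+X_3=Y$.
- **(A2)** *Stand-alone bound:* $K(X\mid Y)\le\rho(X)$.

**Theorem 3.** *Let $1\le p<1/\gamma$, and let $\rho:L^p\to\mathbb R$ be law-invariant and coherent. If $K$ satisfies (A1) and (A2) and is finitely elicitable on $\mathcal P$, then $\rho(Y)=\mathbb EY$ and $K(X\mid Y)=\mathbb EX$ for all $X,Y\in L^p$.*

The theorem covers ES, expectiles, and all spectral and higher-moment coherent risk measures that are finite on $L^p$. Since $\gamma$ may be arbitrarily small, the obstruction is not a lack of moments.

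The following examples show the role of the hypotheses. Throughout, $\tau>1/2$.

(i) *Without elicitability.* The Euler contribution to $\xi_\tau$ satisfies (A1) and (A2), by the dual representation in Bellini et al. (2014).

(ii) *With two firms in place of three.* The Shapley value
$$\tfrac12\{\xi_\tau(X)+\xi_\tau(Y)-\xi_\tau(Y-X)\}$$
fully allocates $\xi_\tau(Y)$ between two firms, and it satisfies (A2) by subadditivity. It is elicited by adding three scores of the form (1).

(iii) *Without (A2).* For $p=2$, the rule
$$\mathbb EX+\frac{\operatorname{Cov}(X,Y)}{\operatorname{Var}Y}\{\rho(Y)-\mathbb EY\},$$
read as $\mathbb EX$ when $Y$ is constant, satisfies (A1). It is $(2,0)$-elicitable by Theorem 1.

(iv) *Without monotonicity of $\rho$.* If $\rho$ is the mean plus a positive multiple of the standard deviation, the rule in (iii) also satisfies (A2), by the Cauchy–Schwarz inequality.

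## 5 Marginal expected shortfall

Theorem 2 applies to XMES, whose weight is a step function. Proposition 1 also reaches measures that are nonlinear in $X$.

**Theorem 4.** *Let $t(Y)$ be any real functional of the market law with $t(Y+b)=t(Y)+b$. Let $K$ be the mean, a quantile, an Expected Shortfall or an expectile, at any level in $(0,1)$, of the law of $X$ given $Y>t(Y)$. Then $K$ is not $(k,m)$-elicitable on $\mathcal P(O)$ for any $k$, any $m$ and any nonempty open set $O$.*

Thus the elicitability of $\xi_\tau(Y)$ does not pass to $\mathrm{XMES}(\tau)$. This remains so if $\tau$ is selected from the law of $Y$ to match a given quantile, as in Section 5 of Daouia et al. (2018), because the resulting threshold is still location equivariant.

## 6 Applications to backtesting

**Long records.** Suppose that a supervisor imposes an integrable penalty which depends in any way on the reports and outcomes of $n$ independent days. Assume that each day's law may be any element of $\mathcal P$ and that the reports satisfy (E1) and (E2). Fix the laws of days $2,\dots,n$, give truthful reports on those days, and integrate them out. This produces a score for day 1.

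If $K$ is not finitely elicitable, that score violates (E3). Hence, under some law, either a false report is strictly better than the truth, or a false value of $K$ costs nothing. This argument does not apply when the days are known to be identically distributed.

**What can still be done.** Our results concern exact elicitation by real-valued scores, so they do not conflict with the lexicographic scores of Fissler and Hoga (2024). There are three further options.

First, the crisis threshold can be fixed in advance, as in Brownlees and Engle (2017). The weights then have rank one and Theorem 1(ii) applies.

Second, the forecaster can report the market law and the whole regression curve $\mu(y)=\mathbb E(X\mid Y=y)$. Among curves of at most linear growth, this curve is elicited by $\{\mu(y)^2-2x\mu(y)\}/(1+|y|)$. Together the two reports determine every weighted rule.

Third, exact additivity can be given up. The Euler contribution to an expectile with $\tau\ge1/2$ lies between
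$$\{\xi_\tau(Y)-\xi_\tau(Y-\varepsilon X)\}/\varepsilon\quad\text{and}\quad\{\xi_\tau(Y+\varepsilon X)-\xi_\tau(Y)\}/\varepsilon,$$
and both bounds are finitely elicitable for each $\varepsilon>0$.

## Supplementary material

### A. Technical lemmas

Flat pieces of level sets were used to bound the dimension of convex scores by Finocchiaro, Frongillo and Waggoner (2021). The next lemma compares such pieces across different slices of the domain, by means of a partial Legendre transform.

Let $M$ be a Banach space and $N=\ell^2$. Let $G$ be a continuous convex function on a nonempty open convex set $U\subset M\times N$. For $\zeta=(h,e)\in U$, put
$$E(\zeta)=\{v\in N:\ \theta\mapsto G(h,e+\theta v)\text{ is affine near }0\}.$$
For small $R>0$, the set
$$C(\zeta)=\{v:\|v\|\le R,\ G(h,e+v)+G(h,e-v)=2G(h,e)\}$$
is closed, convex and symmetric, being the zero set of a nonnegative, even, continuous convex function on a ball. Hence $E(\zeta)=\bigcup_nnC(\zeta)$ is a linear subspace.

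**Lemma 1.** *Suppose that $E(\zeta)$ has codimension at most $k$ for every $\zeta\in U$. Then there is a nonempty open set $O'\subset M$ with the following property. For any finitely many $h_i\in O'$, there are $e_i$ such that $(h_i,e_i)\in U$ and $\bigcap_iE(h_i,e_i)$ has codimension at most $k$.*

*Proof.* We work in a small open ball $U_0\subset U$ on which a single $R$ can be used.

*Step 1: flat discs.* Let $F$ be a finite-dimensional complement of $E(\zeta)$. The sum of $C(\zeta)$ and the closed unit ball of $F$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a closed ball of some radius $r>0$ about the origin.

It follows that every $v\in E(\zeta)$ with $\|v\|\le r$ lies in $C(\zeta)$. In particular, $E(\zeta)$ is closed.

Let $F_{j,r}$ be the set of $\zeta\in U_0$ for which there are orthonormal vectors $v_1,\dots,v_j$ with
$$\{v\perp v_1,\dots,v_j:\ \|v\|\le r\}\subset C(\zeta).\tag{3}$$
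The sets $F_{k,1/n}$, $n\ge1$, cover $U_0$.

Each $F_{j,r}$ is closed in $U_0$. To see this, let $\zeta_n\to\zeta$ with corresponding vectors $v_{n,i}$. Along a subsequence, $v_{n,i}\to v_i$ weakly. If $v\perp v_1,\dots,v_j$ and $\|v\|\le r$, then $v-\sum_i\langle v,v_{n,i}\rangle v_{n,i}$ belongs to $C(\zeta_n)$ and converges to $v$ in norm. So (3) holds at $\zeta$ for the weak limits, and therefore also for any $j$ orthonormal vectors whose span contains them.

*Step 2: a common transversal.* Let $j$ be the least integer such that some $F_{j,r}$ has an interior point. By Baire's theorem, $j\le k$. If $j=0$, then $E(\zeta)=N$ on an open set and we are done.

Assume $j\ge1$. The sets $F_{j-1,1/n}$ are nowhere dense, so the interior of $F_{j,r}$ contains a point $\zeta_*=(h_*,e_*)$ outside all of them. Then $E_*=E(\zeta_*)$ has codimension exactly $j$. Put $V=E_*^\perp$. We claim that
$$E(\zeta)+V=N\qquad\text{for all }\zeta\text{ near }\zeta_*.\tag{4}$$

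Suppose that (4) fails along a sequence $\zeta_n\to\zeta_*$, and take $v_{n,i}\to v_i$ weakly as in Step 1. Then $\{v_1,\dots,v_j\}^\perp\subset E_*$, so the $v_i$ form a basis of $V$. The matrix $(\langle v_{n,i},v_l\rangle)$ converges to their Gram matrix and is eventually invertible. This gives $\{v_{n,1},\dots,v_{n,j}\}^\perp+V=N$, which is a contradiction.

*Step 3: an interior minimum.* Take $\delta>0$ small, and write $G_*(s)=G(h_*,e_*+s)$ for $s\in V$ with $\|s\|\le\delta$. Let $\widehat G$ be the convex envelope of the values of $G_*$ on the sphere $\|s\|=\delta$.

We have $\widehat G(0)>G_*(0)$. Otherwise, by compactness, there would be points $s_i$ on the sphere and positive convex weights $\lambda_i$ with $\sum\lambda_is_i=0$ and $\sum\lambda_iG_*(s_i)=G_*(0)$. Then $G_*$ would be affine on the convex hull of the $s_i$, which has $0$ in its relative interior. This contradicts $V\cap E_*=\{0\}$.

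Let $a_*$ be a subgradient of $\widehat G$ at $0$. Then $G_*(s)-\langle a_*,s\rangle>G_*(0)$ on the sphere. By continuity and compactness, there are open balls $O'\subset M$ about $h_*$, $Z\subset E_*$ about $0$ and $\Omega\subset V$ about $a_*$ such that, on $O'\times Z\times\Omega$, the minimum
$$\Phi(h,z,a)=\min_{s\in V,\ \|s\|\le\delta}\{G(h,e_*+z+s)-\langle a,s\rangle\}\tag{5}$$
is attained only where $\|s\|<\delta$. We choose $\delta$ and the balls so small that (4) holds at all points appearing in (5). The function $\Phi$ is jointly convex in $(h,z)$ and concave in $a$.

*Step 4: $\Phi$ is affine in $z$.* Let $s$ attain the minimum at $(h,z,a)$, and let $v\in E_*$. By (4), there is $s'\in V$ with $v+s'\in E(h,e_*+z+s)$. For small $|\theta|$,
$$\Phi(h,z+\theta v,a)\le G\big(h,e_*+z+s+\theta(v+s')\big)-\langle a,s+\theta s'\rangle.$$
The left side is convex in $\theta$, the right side is affine, and they agree at $0$. They therefore agree near $0$.

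Thus $\Phi(h,\cdot,a)$ is locally affine along every line in $Z$, and hence affine on $Z$. We may write
$$\Phi(h,z,a)=\Phi(h,0,a)+\psi(h,a)[z],$$
with $\psi(h,a)$ linear on $E_*$.

*Step 5: $\psi$ does not depend on $h$.* Fix $a$ and $z$, and let $h(t)$ run through an open segment in $O'$. The function
$$(t,\theta)\mapsto\Phi(h(t),\theta z,a)=b_0(t)+\theta b_1(t)$$
is convex on an open rectangle. Mollification in $t$ preserves both convexity and this form. The Hessian of the mollified function is positive semidefinite and has a zero $\theta\theta$ entry, so its mixed entry vanishes. Hence $b_1$ is constant. From now on we write $\psi(a)$.

*Step 6: conclusion.* Given finitely many $h_i\in O'$, choose $a\in\Omega$ at which all the concave functions $\Phi(h_i,0,\cdot)$ are differentiable. Almost every $a$ will do. For $z\in Z$,
$$\Phi(h_i,z,\cdot)+\Phi(h_i,-z,\cdot)=2\Phi(h_i,0,\cdot).$$
Both summands are concave, so both are differentiable at $a$.

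Hence $\psi(\cdot)[z]$ is differentiable at $a$. Write its gradient as $-Lz$. The map $L$ extends linearly to $E_*$ and, by Step 5, does not depend on $i$.

If $s$ attains the minimum in (5), then $-s$ is a supergradient of $\Phi(h,z,\cdot)$ at $a$. The minimizer at $(h_i,z,a)$ is therefore $s_i+Lz$, where $s_i=-\nabla_a\Phi(h_i,0,a)$. With $e_i=e_*+s_i$, we obtain
$$G(h_i,e_i+z+Lz)=\Phi(h_i,0,a)+\psi(a)[z]+\langle a,s_i+Lz\rangle,\qquad z\in Z.$$
The right side is affine in $z$. So every $E(h_i,e_i)$ contains the subspace $\{z+Lz:z\in E_*\}$, which has codimension $j\le k$. ∎

The first part of the next lemma is classical (Anselone and Korevaar, 1964).

**Lemma 2.** *Let $T$ be a space of locally integrable functions on $\mathbb R$ of dimension at most $n$.*

*(i) If $w(\cdot+b)\in T$ for all $b$ near $0$, then $w$ is an exponential polynomial.*

*(ii) If $w(a\,\cdot+b)\in T$ for all $(a,b)$ near $(1,0)$, then $w$ is a polynomial of degree less than $n$.*

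*Proof.* Being finite-dimensional, $T$ is closed in the space of generalized functions. Differentiating in $b$ shows that all derivatives of $w$ lie in $T$. So $w$ solves a nontrivial linear differential equation with constant coefficients, which gives (i).

In case (ii), differentiating in $a$ shows that $y^jw^{(j)}(y)\in T$ for all $j$. Suppose that $w$ has a component $\pi(y)e^{\lambda y}$ with $\lambda\ne0$ and $\pi\ne0$. The coefficient of $e^{\lambda y}$ in $y^jw^{(j)}$ then has degree $j+\deg\pi$. These functions would be linearly independent, which is impossible.

So $w$ is a polynomial. If it is nonzero, its derivatives span a subspace of $T$ of dimension $\deg w+1$. ∎

### B. Proofs of the main results

**Proof of Proposition 1.** Let $(\chi_n)$ be a sequence that is dense in $C_c^\infty(\mathbb R^2)$. Put $u_n=\epsilon_n\mathcal D\chi_n/f_0$, where $\epsilon_n>0$ is so small that $\sup|u_n|\le2^{-n}$. For $e\in\ell^2$, let $u_e=\sum_ne_nu_n$. Then $\sup|u_e|\le\|e\|$.

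The factor $\partial_x$ in $\mathcal D$ makes $u_e$ admissible. The factor $\partial_y+c_l\partial_x$ makes $\mathcal D\chi_n$ integrate to zero on every line $x-c_ly=\text{constant}$. Consequently the laws in (E1), and hence $A(P_{h,u_e})$, do not depend on $e$.

The set $\mathcal H$ is open in a closed hyperplane of $C[-\infty,\infty]$, which we identify with a Banach space $M$. Let $U$ be the product of a small ball in the given open subset of $O$ and a small ball about $0$ in $\ell^2$. On $U$ write $P(h,e)=P_{h,u_e}$, and define
$$G(h,e)=-\mathbb E_{P(h,e)}S\big(r(P(h,e));X,Y\big).$$
By (E3), $G$ is the supremum of the continuous affine functions
$$(h,e)\mapsto-\mathbb E_{P(h,e)}S(r(P');X,Y),\qquad P'\in\mathcal P(O).$$
It is thus finite, convex and lower semicontinuous on an open convex subset of a Banach space. It is therefore continuous.

To bound the codimension of $E(h,e)$ we use the Borsuk–Ulam theorem, as is done for nonlinear widths by DeVore, Howard and Micchelli (1989). Take a small sphere about $0$ in any $(k+1)$-dimensional subspace of $\ell^2$. By (E2), the map $v\mapsto B(P(h,e+v))\in\mathbb R^k$ is continuous on this sphere, so it takes the same value at some pair $\pm v$.

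The laws $P(h,e\pm v)$ then have the same report $r$, and
$$G(h,e+v)+G(h,e-v)=-2\,\mathbb E_{P(h,e)}S(r;X,Y)\le2G(h,e).$$
Convexity forces equality, so $v\in E(h,e)$. Thus $E(h,e)$ meets every $(k+1)$-dimensional subspace nontrivially, and its codimension is at most $k$.

Let $O'$ be given by Lemma 1. For $h_0,\dots,h_k\in O'$, take the corresponding $e_i$. Put $P_i=P(h_i,e_i)$ and $E=\bigcap_iE(h_i,e_i)$, and let $v\in E$.

The function $\theta\mapsto G(h_i,e_i+\theta v)$ is affine near $0$. The affine minorant defined by the report $r(P_i)$ touches it at $0$, so the two coincide near $0$. The report $r(P_i)$ is therefore optimal under $P(h_i,e_i+\theta v)$. By the strictness in (E3),
$$K(P(h_i,e_i+\theta v))=K(P_i)\qquad\text{for small }|\theta|.$$

Differentiating shows that the $k+1$ linear functionals $v\mapsto\iint I_{P_i}u_vf_0$ vanish on $E$. Since $E$ has codimension at most $k$, some nontrivial combination of them, with coefficients $\lambda_i$, vanishes on $\ell^2$. In particular,
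$$\iint\Big(\sum_i\lambda_iI_{P_i}\Big)\mathcal D\chi_n=0\qquad\text{for all }n.$$
The formal adjoint of $\mathcal D$ is $(-1)^{m+1}\mathcal D$, so $\sum_i\lambda_i\mathcal DI_{P_i}=0$. ∎

**Proof of Theorem 1.** (i) A weighted rule has the influence function $I_P(x,y)=xw_h(y)$, and $\mathcal DI_P=w_h^{(m)}(y)$. This depends only on $h$.

By Proposition 1, any $k+1$ of the generalized derivatives $w_h^{(m)}$, $h\in O'$, are linearly dependent. This says that $\operatorname{rank}_m(O')\le k$. The union of all such sets $O'$ is open and dense in $O$.

(ii) Choose at most $k$ of the weights, say $t_1,\dots,t_j$, that form a basis modulo polynomials of degree less than $m$. Then
$$w_h=\sum_ia_i(h)t_i+\pi_h,$$
where $\pi_h$ is zero or a polynomial of some degree $d<m$. In the latter case, (2) gives $\mathbb E|Y|^{d+1}<\infty$. Since $X-\beta Y$ has all moments, $\mathbb E|X|^{d+1}<\infty$ as well.

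Take any distinct $c_1,\dots,c_m$. Report the $m+1$ laws in (E1) and the numbers $B_i=\mathbb E\{Xt_i(Y)\}$.

For $l\le d$, the function $c\mapsto\mathbb E(X-cY)^{l+1}$ is a polynomial. The report gives its coefficient of $c^{l+1}$ and its values at $m\ge l+1$ points. It therefore gives all the coefficients, including $\mathbb E(XY^l)$. Hence the report determines $K$.

Score each reported law by the continuous ranked probability score, which is strictly proper for laws with a finite mean (Gneiting and Raftery, 2007). Add $\sum_i\{b_i^2-2b_ixt_i(y)\}$ for the reported numbers $b_i$. The total is integrable and strictly consistent, and (E2) holds because $B$ is linear in $P$. ∎

**Proof of Theorem 2.** Suppose that $K$ is $(k,m)$-elicitable. Let $h$ belong to the dense open set of Theorem 1(i). The weights in a neighbourhood of $h$ span a space $T$ of dimension at most $k+m$.

(i) By invariance, $w_h(a\,\cdot+b)\in T$ for $(a,b)$ near $(1,0)$. Lemma 2 shows that $w_h$ is a polynomial of degree less than $k+m$. These polynomials form a closed space of generalized functions, so continuity extends the conclusion to all $h$. The converse follows from Theorem 1(ii).

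(ii) By Lemma 2, $w_h$ is an exponential polynomial. It is nonnegative and nondecreasing, so it has a finite limit at $-\infty$. It also satisfies $w_h(y)\,\mathbb P(Y>y)\le1$, so it has at most polynomial growth.

Taking the Fourier transform of its differential equation shows that all its exponents are purely imaginary. Thus $w_h(y)=\sum_jy^jT_j(y)$ with almost periodic functions $T_j$. An almost periodic function with a limit at $-\infty$ is constant. Applying this from the highest $j$ downwards shows that $w_h$ is constant, and so $w_h=1$. Continuity extends this to all $h$. ∎

**Proof of Corollary 1.** By Theorem 2 and (2), each weight is a polynomial whose degree $d$ satisfies $d+1<1/\gamma$. Together with $\mathbb Ew_h(Y)=1$, this gives (i).

On the finite-dimensional space of such polynomials, the functional $w\mapsto\mathbb E\{Yw(Y)\}$ is bounded with respect to the norm $\mathbb E|w(Y)|$. Nonnegative weights have norm 1, which gives (ii). ∎

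**Proof of Theorem 3.**

*Step 1: $K$ is a weighted rule.* Applying (A1) and (A2) to the split $(0,0,Y)$ gives $K(0\mid Y)=0$ and $K(Y\mid Y)=\rho(Y)$. Comparing the splits
$$(X_1,\ X_2,\ Y-X_1-X_2)\quad\text{and}\quad(X_1+X_2,\ 0,\ Y-X_1-X_2)$$
shows that $K(\cdot\mid Y)$ is additive. Hence $-\rho(-X)\le K(X\mid Y)\le\rho(X)$.

A finite monotone convex functional on $L^p$ is continuous (Ruszczyński and Shapiro, 2006). So $K(\cdot\mid Y)$ is continuous and linear, and
$$K(X\mid Y)=\mathbb E(XZ_Y)$$
for some $Z_Y$ in the dual space $L^{p'}$. By (A2), monotonicity and $\rho(\pm1)=\pm1$, we have $Z_Y\ge0$ and $\mathbb EZ_Y=1$.

Realize a given market law by a variable $Y$ that is independent of a sequence of independent uniform variables. Any joint law with this margin can then be realized by pairs $(X_i,Y)$ in which the $X_i$ are independent and identically distributed given $Y$. Their averages converge in $L^p$ to $\mathbb E(X_1\mid Y)$.

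Since $K$ depends only on the joint law, it follows that
$$K(X_1\mid Y)=K\big(\mathbb E(X_1\mid Y)\,\big|\,Y\big)=\mathbb E\{X_1w_h(Y)\},\qquad w_h(Y)=\mathbb E(Z_Y\mid Y).$$
Hölder's inequality gives the integrability in (2).

*Step 2: all supporting weights lie in a finite-dimensional space.* Let $\mathcal W(h)$ be the set of functions $w$ with $w(Y)\in L^{p'}$ such that
$$\mathbb E\{Yw(Y)\}=\rho(Y),\qquad \mathbb E\{Xw(Y)\}\le\rho(X)$$
for every pair $(X,Y)$ in $L^p$ with market law $h$. Its elements are nonnegative with mean 1, and $w_h\in\mathcal W(h)$.

By Theorem 1, there is a nonempty open set $O'$ over which the weights $w_h$ span a finite-dimensional space $T$. We claim that $\mathcal W(h)\subset T$ for all $h\in O'$.

Let $w\in\mathcal W(h)$ and write $f=gh$. Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $\int\chi tf=0$ for all $t\in T$. For small $\varepsilon>0$, the map $\kappa_\varepsilon(y)=y+\varepsilon\chi(y)$ is a diffeomorphism that equals the identity outside a fixed compact interval $J$.

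The density $f_\varepsilon$ of $Y_\varepsilon=\kappa_\varepsilon(Y)$ equals $f$ outside $J$ and converges to $f$ uniformly. So the law of $Y_\varepsilon$ lies in $O'$ for small $\varepsilon$. Let $w_\varepsilon\in T$ be its weight. The defining properties of $\mathcal W$ give
$$\mathbb E\{\chi(Y)w(Y)\}\le\frac{\rho(Y_\varepsilon)-\rho(Y)}{\varepsilon}\le\mathbb E\{\chi(Y)w_\varepsilon(Y_\varepsilon)\}=\int_J\big\{(\chi\circ\kappa_\varepsilon^{-1})f_\varepsilon-\chi f\big\}w_\varepsilon.$$

The expression in braces in the last integral tends to zero uniformly. Also, $\int_Jw_\varepsilon$ stays bounded, because $w_\varepsilon\ge0$, $\int w_\varepsilon f_\varepsilon=1$ and $f_\varepsilon$ is bounded below on $J$. Hence $\int\chi wf\le0$, and replacing $\chi$ by $-\chi$ gives equality.

So the functional $\chi\mapsto\int\chi wf$ vanishes on the common kernel of the finitely many functionals defined by a basis of $T$. It is therefore a linear combination of them, which proves that $w\in T$.

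*Step 3: the weight is constant.* Fix $h\in O'$. Since $\rho(aY+b)=a\rho(Y)+b$, the function $w_h((\cdot-b)/a)$ belongs to the set $\mathcal W$ of the law of $aY+b$. By Step 2 it lies in $T$ for $(a,b)$ near $(1,0)$. Lemma 2 shows that $w_h$ is a polynomial.

Let $Y'$ have the law of $Y$ and be comonotonic with $w_h(Y)$. Then
$$\mathbb E\{Y'w_h(Y)\}\le\rho(Y)=\mathbb E\{Yw_h(Y)\}.$$
Thus the pair $(Y,w_h(Y))$ has the largest covariance allowed by its margins. By Hoeffding's covariance identity it is comonotonic. As $Y$ has full support, $w_h$ is nondecreasing.

A nonnegative nondecreasing polynomial on $\mathbb R$ is constant. Therefore $w_h=1$, and $\rho(Y)=\mathbb EY$ for this market law.

*Step 4: conclusion.* Let $Y_0\in L^p$ be arbitrary. Take $Y'$ with the law from Step 3, comonotonic with $Z_{Y_0}$. Then
$$\mathbb E(Y'Z_{Y_0})\le\rho(Y')=\mathbb EY',$$
so $\operatorname{Cov}(Y',Z_{Y_0})\le0$. The quantile function of $Y'$ is strictly increasing, so this forces $Z_{Y_0}$ to be constant. Hence $Z_{Y_0}=1$. It follows that $K(X\mid Y_0)=\mathbb EX$ and $\rho(Y_0)=K(Y_0\mid Y_0)=\mathbb EY_0$. ∎

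**Proof of Theorem 4.** An admissible perturbation changes neither $t=t(Y)$ nor $\mathbb P(Y>t)$. It therefore moves the conditional law of $X$ given $Y>t$ along a straight line. That law has a positive continuous density and a finite mean.

The usual derivative formulas for the four functionals then give the influence function
$$I_P(x,y)=\psi_P(x)\,\mathbb 1(y>t),$$
where $\psi_P$ is a positive multiple of, respectively,
$$x,\qquad \mathbb 1(x>q),\qquad (x-q)_+,\qquad |\tau-\mathbb 1(x\le\xi)|\,(x-\xi).$$
Here $q$ and $\xi$ are the conditional quantile and expectile. In each case $\psi_P$ is not constant.

Suppose that $K$ is $(k,m)$-elicitable on $\mathcal P(O)$, and take $O'$ from Proposition 1. Small translations of one law in $O'$ give market laws in $O'$ with thresholds $t_0<\dots<t_k$. The proposition yields a nontrivial relation $\sum_i\lambda_i\mathcal DI_{P_i}=0$.

Let $i$ be the least index with $\lambda_i\ne0$. Put $H(y)=\mathbb 1(y>t_i)$ and $t_{k+1}=\infty$. On the half-plane $y<t_{i+1}$, the relation becomes
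$$\sum_{j=0}^m\sigma_j\,\psi_{P_i}^{(j+1)}(x)\,H^{(m-j)}(y)=0,$$
where the $\sigma_j$ are the elementary symmetric functions of $c_1,\dots,c_m$ and $\sigma_0=1$.

The generalized functions $H,H',\dots,H^{(m)}$ are linearly independent on $(-\infty,t_{i+1})$. Hence $\psi_{P_i}'=0$, which is a contradiction. ∎

## References

Acharya, V. V., Pedersen, L. H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk. *Rev. Financ. Stud.* 30, 2–47.

Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. *Amer. Econ. Rev.* 106, 1705–1741.

Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* 15, 747–752.

Bellini, F. and Bignozzi, V. (2015). On elicitable risk measures. *Quant. Finance* 15, 725–733.

Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance Math. Econom.* 54, 41–48.

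Brownlees, C. and Engle, R. F. (2017). SRISK: a conditional capital shortfall measure of systemic risk. *Rev. Financ. Stud.* 30, 48–79.

Cai, J.-J., Einmahl, J. H. J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *J. R. Statist. Soc. B* 77, 417–442.

Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *J. R. Statist. Soc. B* 80, 263–292.

Denault, M. (2001). Coherent allocation of risk capital. *J. Risk* 4(1), 1–34.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63, 469–478.

Emmer, S., Kratz, M. and Tasche, D. (2015). What is the best risk measure in practice? A comparison of standard measures. *J. Risk* 18(2), 31–60.

Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of convex surrogates. *Adv. Neural Inf. Process. Syst.* 34.

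Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *J. Bus. Econom. Statist.* 42, 485–498.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* 108, 857–879.

Furman, E. and Zitikis, R. (2008). Weighted risk capital allocations. *Insurance Math. Econom.* 43, 263–269.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106, 746–762.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 359–378.

Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.

Kalkbrener, M. (2005). An axiomatic approach to capital allocation. *Math. Finance* 15, 425–437.

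Koike, T., Chen, C. W. S. and Lin, E. M. H. (2024). Forecasting and backtesting gradient allocations of expected shortfall. arXiv:2401.11701.

Lambert, N. S., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. *Proc. 9th ACM Conf. Electronic Commerce*, 129–138.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Ruszczyński, A. and Shapiro, A. (2006). Optimization of convex risk functions. *Math. Oper. Res.* 31, 433–452.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66, 783–801.

Ziegel, J. F. (2016). Coherence and elicitability. *Math. Finance* 26, 901–918.
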